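# Convolution without Convolutions: The Speed–Memory Law of Deep Table Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Convolutional Table (CT) networks replace dot products with comparisons and table lookups. We determine, up to polylogarithmic factors, what it costs them to compute the same function as a convolutional layer. For $l\times l$ filters, $D$ channels and $K$-bit tables, the optimal worst-case number of operations per pixel of a CT cascade is
$$\widetilde\Theta\big(D+D^2/K+l^2D^2/2^K\big).$$
The cascade is exact on every image, has stride one, uses no padding or coordinates, and has the same receptive field as the filter. The speedup is therefore exponential in $K$ until a table has about $l^2$ rows, whereas a single table layer gains only $O(K)$. For one channel the cost falls to $\mathrm{polylog}(l)$, while stride-one ReLU CNNs of any depth and precision need $\widetilde\Omega(l)$. The main tool is a deterministic procedure by which identical pixels extract coordinates from an arbitrary image, modulo its local periods. It also yields a characterization of all the patch functions that CT networks compute at polylogarithmic cost.

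## I. Introduction

Table networks were proposed as a way to buy inference speed with memory. In the CT networks of Dekel, Keller and Bar-Hillel [1], a *fern* makes $K$ comparisons near a pixel and uses the answers to select a row of a table. A layer adds the rows selected by several ferns. The authors of [1] estimate that such a layer is about $Kl^2$ times cheaper than an $l\times l$ convolution of equal width. They also prove that a fern has capacity at least $2^K$, and that two layers are universal approximators.

These results leave the central question open. Layers of equal width need not compute comparable functions. Capacity measures how many labels can be memorized, and universality comes with no useful cost bound. How much faster can tables be when they must compute *the same function* as the convolution?

There is a reason to expect a small answer. Fast convolution algorithms cut the image into tiles and give different work to different positions. In a stride-one network, all pixels run one program and none knows its position. On a periodic image, many pixels cannot be told apart at all.

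We show that tables overcome this difficulty. After fixing the model in Section III, we prove in Section IV that the pixels of any image can organize themselves into parallel computers, with polylogarithmic work per pixel. Where the image is periodic these computers have fewer processors, but they also have proportionally less data. Tables then let each processor fetch its own share of the parameters.

Section V derives the law stated in the abstract (Theorem 1). Relative to the $l^2D^2$ operations of a convolutional layer, the best speedup available for all filters is
$$\widetilde\Theta\big(\min\{2^K,\;Kl^2,\;Dl^2\}\big).$$
Thus the capacity $2^K$ and the estimate $Kl^2$ of [1] are two regimes of one tight bound. For networks with a graph structure, the cost falls further to $\widetilde O(D^{1+\varepsilon})$ wherever the image is not locally periodic (Theorem 2). Section VI proves lower bounds for dot-product networks (Theorem 3) and treats arbitrary patch functions (Theorem 4).

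The paper thus makes two contributions. It finds the exchange rate between speed and memory at equal function, with an exponential separation from stride-one CNNs on convolution itself. It also shows that periodic images are the only obstacle to efficient weight sharing in table networks. The results are asymptotic: the powers of the logarithms are large, and we claim no practical gain for small layers.

## II. Related Work

Flat ensembles of convolutional tables were studied by Bar-Hillel et al. [2], and [1] made them deep. Exact evaluation of linear maps by tables goes back to the Four Russians method [3] and distributed arithmetic [4], and was applied to convolutional layers in [5]. These schemes tabulate partial sums of $K$ input bits, so their gain is logarithmic in the table size. Williams [6] gains a second logarithm for matrix-vector products. Learned table replacements for linear and convolutional layers [7]–[9] are approximate and are evaluated mainly by experiment. We know of no earlier tight bound for deep table networks.

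Fourier, Winograd and Strassen-type algorithms are established ways to evaluate CNNs [10]–[12]. They use an externally supplied tiling, which a strided network can also provide. We do not improve their operation counts. Our question is what a translation-equivariant architecture can achieve. From this literature we borrow the nonuniform filter partition of Gardner [13] and the Taylor method of Anderson and Dahleh [14] for off-grid frequencies. Chaman and Dokmanić [15] choose a subsampling grid from the input by a global comparison.

Identical deterministic processors cannot break a symmetry of their input [16], [17]. Selecting sparse markers away from periodic regions is the idea behind the marker lemmas of Krieger [18] and Lightwood [19], and behind string synchronizing sets [20]. We need a two-dimensional version that also covers the periodic regions and uses polylogarithmically many bit operations per pixel, at fixed offsets. Our procedure combines the ruling sets of Awerbuch et al. [21] with mismatch labels in the manner of Vishkin [22] and Cole and Vishkin [23]. The counting arguments follow the layerwise method used in [24].

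## III. Convolutional Table Networks

### A. Layers and costs

An image is a map $x:\mathbb Z^2\to\{0,1\}^D$. Multi-bit activations are represented by their bit planes. A filter $h$ assigns to each $u\in\{0,\dots,l-1\}^2$ a $D\times D$ integer matrix with entries of magnitude at most $2^b$, where $b\ge1$. It acts by
$$(h\star x)(p)=\sum_u h(u)\,x(p+u).$$
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $b+\log_2(2lD)$.

Let $Q$ be the Heaviside function. A bit-function has one of the forms
$$Q\big(T^{in}_c(p+\Delta)-\theta\big),\qquad Q\big(T^{in}_c(p+\Delta)-T^{in}_c(p+\Delta')-\theta\big),$$
with a channel $c$, integer offsets $\Delta,\Delta'$ and a real threshold $\theta$. Both forms appear in [2]. The analysis in [1] uses the first, and its implementation uses the second. Our constructions use only the first, and our lower bounds allow both. Differences alone would not suffice, as they cannot distinguish two constant images.

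A CT layer has $M$ ferns. Fern $j$ computes a word $\mathrm{code}_j(p)$ from $K_j\le K$ bit-functions and has a real table $W_j$ with $2^{K_j}$ rows and $D_o$ columns. The layer outputs
$$T^{out}(p)=\sum_{j=1}^M W_j[\mathrm{code}_j(p),:].$$
Its *cost* is $\sum_j(K_j+D_o)$, which is the operation count of [1] up to a constant. Costs add over layers. A network of cost $C$ has at most $2^KC$ table entries. We always assume stride one and $K\ge2$.

In a *cascade*, each layer reads only the previous one. In a *graph network*, a layer may read the input and any earlier layers, and the output is a concatenation of layers. The *radius* is the largest sum of $|\Delta|_\infty$ along a path through the network.

A cascade is a *drop-in replacement* for $h$ if it computes $h\star x$ for every $x$, and the offsets of layer $t$ lie in $\{0,\dots,\delta_t\}^2$ with $\sum_t\delta_t=l-1$. On a finite unpadded image, it then returns exactly the same tensor as the convolution.

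### B. Pixel programs

Fix an integer $\lambda$, a *load* $\mu$ with $D\le\mu\le2^\lambda$, and powers of two $s_1,s_2\in[2^{-\lambda},2^\lambda]$. We write $\mathrm{poly}$ for $\lambda^{O(1)}$, with exponents independent of $\mu,s_1,s_2$. We assume that $\lambda$ exceeds a large constant, so that the finitely many polynomials below are all smaller than $2^\lambda$. Distances are measured by
$$\|u\|=\max(|u_1|/s_1,\ |u_2|/s_2),\qquad B_r=\{u\in\mathbb Z^2:\|u\|\le r\}.$$
A *lattice* is a subgroup of $\mathbb Z^2$ of any rank. An image is $\Lambda$-*periodic on a set* if it takes equal values at any two points of the set that are congruent modulo $\Lambda$.

In a *program*, each pixel holds a bit string, initially $x(p)$, and all pixels execute the same sequence of instructions. There are two kinds.

- In a *Boolean step*, each new bit at $p$ is a function of two old bits, read at fixed offsets from $p$.
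- A *call* applies a fixed function to part of the string at $p$ and appends the result.

The *width* is the largest string length, and the *length* is the number of instructions. The *reach* is the sum, over the Boolean steps, of the largest norm of an offset in the step. A program is *light* if its length and reach are $\mathrm{poly}$ and its width is $\mu\cdot\mathrm{poly}$.

The following operations are light when $r,\kappa\le\mathrm{poly}$.

**(P1) Local computation.** A pixel can run any polynomial-time algorithm on $\mathrm{poly}$ bits. This includes Hermite and Smith normal forms, canonical residues modulo a lattice, and finding a point of a given coset in a box, which is integer programming in fixed dimension [25].

**(P2) Variable shift.** If all pixels hold the same $v\in B_r$, each $p$ can fetch the string of $p+v$. It makes one conditional move by $\pm2^ke_i$ for each binary digit of each coordinate of $v$.

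**(P3) Box search.** Suppose some pixels are flagged. Each $p$ can find any of the following in $p+B_r$:

- the first flagged position, with a record of $\mathrm{poly}$ bits stored there;
- two flagged positions incongruent modulo a common lattice, if there are two, and otherwise one if there is one;
- all distinct records, provided no translate of $B_r$ contains more than $\kappa$ of them.

In each case the answer for a union of boxes is computed from the answers for the boxes. Repeatedly doubling one side needs $O(\lambda)$ merges and reach $O(r)$. Positions are stored relative to the current pixel.

**Lemma 1.** *Consider a program of width $w\le2^{O(\lambda)}$.*

*(a) A Boolean step is a CT layer with the same offsets and cost $O(w+w^2/K)$. In a graph network it costs $O(w)$.*

*(b) The same bounds hold for a call with at most $K$ input bits.*

*(c) Consider a call $(k,z)\mapsto H_kz$. Here $k$ has $a=O(\lambda)$ bits, $z$ is a bit vector, the $H_k$ are integer matrices with $\mathrm{poly}$-bit entries, and the result is written in binary. This call is a cascade with zero offsets and cost*
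$$\mathrm{poly}\cdot\big(w+w^2/K+2^{a-K}w^2\big).$$

*Proof.* (a) Store each bit in a channel and read it with threshold $1/2$. Use one fern for each group of $\lfloor K/2\rfloor$ new bits. Its table holds these bits in their channels and zeros elsewhere. In a graph network, give each new bit its own one-channel layer.

(b) Use one fern for the call, and copy the old bits as in (a).

(c) Suppose first that $K\ge2a$. Cut $z$ into blocks of $K-a$ bits. One fern per block reads $k$ and the block, and returns the contribution of the block to $H_kz$. This layer costs $O(w+w^2/K)$.

To obtain binary digits, add a constant $2^\beta$, with $\beta\le\mathrm{poly}$, so that each coordinate $y$ lies in $[0,2^{\beta+1})$. For $e=\beta,\dots,0$, one layer recomputes $y$ minus the value of the digits already found, and the next compares this with $2^e-1/2$. The known digits are treated as further bits of $z$. Both layers copy the stored bits as in (a).

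If $K<2a$, fix the last $\max(0,a-K+1)$ bits of $k$ to each possible value in turn. Run the same construction with blocks of one bit, and retain the result when the fixed value is the true one. The cost is $\mathrm{poly}\cdot w^2(1+2^{a-K})$, and here $w^2\le2aw^2/K$. ∎

## IV. Symmetry Breaking with Tables

We first show how different regions can run different tasks. We then select markers that serve as origins, and finally simulate a parallel computer around each marker.

### A. Running several tasks at once

Suppose that some pixels are *markers*, and that marker $m$ holds a string $\sigma_m$ and a lattice $\Lambda_m$, each described by $\mathrm{poly}$ bits. Its *task* is the pair $(\sigma_m,\,m+\Lambda_m)$. The *record* of this task at a pixel $q$ is
$$(\sigma_m,\ \Lambda_m,\ q-m \bmod \Lambda_m).$$
The *ideal run* of a program $\Pi$ for $m$ is the run in which every pixel of the plane is given this record in addition to its data. Residue classes that miss $B_{2^\lambda}$ are written as a dummy symbol. They are too far away to affect the outputs used below.

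**Lemma 2.** *Suppose that markers at distance at most $1$ have the same task. Let $\Pi$ be light and $0\le\rho\le\mathrm{poly}$. There is a light program that gives each pixel $q$ its output in the ideal run for every marker in $q+B_\rho$.*

*Proof.* Let $A$ be the reach of $\Pi$. A translate of $B_{\rho+A}$ is covered by $\kappa=\lceil2(\rho+A)+1\rceil^2$ sets of diameter at most $1$, so its markers have at most $\kappa$ tasks. By (P3), each $q$ lists the records of the tasks in $q+B_{\rho+A}$, and notes which of them occur in $q+B_\rho$. Residues are corrected by the offset whenever a record moves.

The pixel keeps one copy of the state of $\Pi$ for each listed record. To read at offset $\Delta$, a copy looks at $q+\Delta$ for the matching record, whose residue is larger by $\Delta$. It reads zero if there is no match. Calls are made once per copy. This multiplies width and length by $\mathrm{poly}$.

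By induction, after steps of total reach $a$, the copy for the task of $m$ agrees with the ideal run throughout $m+B_{\rho+A-a}$. Taking $a=A$ proves the lemma. ∎

### B. Markers and periods

**Lemma 3.** *There is a $\rho=O(\lambda^2)$ with the following property. For every $R\le\mathrm{poly}$, a light program without calls computes, from any image $x$, a set of markers and lattices $\Lambda_m$ such that:*

*(i) every pixel is within distance $\rho$ of a marker;*

*(ii) markers $m,m'$ at distance at most $1$ satisfy $m+\Lambda_m=m'+\Lambda_{m'}$;*

*(iii) $\Lambda_m$ is generated by vectors in $B_1$, and $x$ is $\Lambda_m$-periodic on $m+B_R$.*

It is essential that $\rho$ does not depend on $R$.

*Proof.* Suppose the markers carry labels of equal length. The operation Agree goes through the bit positions in order. At each position, it deletes every marker with bit $1$ that has a marker with bit $0$ within distance $1$. Afterwards, survivors within distance $1$ have equal labels. Each bit position increases the distance from a pixel to the nearest marker by at most $1$.

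Put $\tau=64(\lambda+1)+1$ and $R_t=R+(\tau+1-t)(\tau+1)$, and run Algorithm 1.

> **Algorithm 1: Marker selection**
>
> Initially every pixel $m$ is a marker, with $\Lambda_m=\{0\}$. For $t=1,\dots,\tau$, all current markers do the following.
>
> 1. Find the least $\theta\in\{2^{-\lambda},\dots,\frac12,1\}$ for which there is a $v\in B_\theta\setminus\Lambda_m$ such that $m+v$ is a marker, and choose such a $v$. If there is none, set $v=0$.
> 2. Agree on $v$.
> 3. Find the first $u\in B_{R_t}$ and channel $c$ with $x_c(m+u)\ne x_c(m+u+v)$. Take the label $(u,c,x_c(m+u))$, or $\bot$ if there is no such pair.
> 4. Agree on this label. If it is $\bot$, replace $\Lambda_m$ by $\Lambda_m+\mathbb Zv$.

**Cost and density:** By induction, markers within distance $1$ have the same lattice at the start of each round. After line 2 they also have the same $v$. Hence Lemma 2 applies to lines 1 and 3, with the tasks $(\Lambda_m,\mathbb Z^2)$ and $(v,\mathbb Z^2)$ respectively.

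The ideal run of line 1 searches each box for two incongruent markers. This suffices because $m$ is itself a marker. The ideal run of line 3 shifts $x$ by $v$, finds the first differing channel with a binary tree, and performs a box search. Agree consists of box searches. The program is therefore light.

All labels have $O(\lambda)$ bits, with an absolute constant, because $R_t\le2^\lambda$. This proves (i) with $\rho=O(\tau\lambda)$.

**Periodicity:** Fix a marker $m$ that survives to the end. Let $v_t$ be its vector in round $t$, and let $\Lambda^t$ be its lattice at the start of that round, with $\Lambda^{\tau+1}$ the final lattice. We claim that
$$x\text{ is }\Lambda^t\text{-periodic on }m+B_{R_t+1}.\tag{1}$$
This is trivial for $t=1$. For $t>1$, the lattice has at most $\tau$ generators $w_i\in B_1$ that passed the test in line 3. Thus $x$ agrees at any two points of $m+B_{R_{t-1}}$ that differ by $\pm w_i$.

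Let $q,q'\in m+B_{R_t+1}$ with $q'-q=\sum_i n_iw_i$, where the signs of the $w_i$ are chosen so that $n_i\ge0$. Follow the points $q+\sum_i\lfloor\alpha n_i\rfloor w_i$ as $\alpha$ increases from $0$ to $1$, making simultaneous jumps one at a time. This walk stays within distance $\tau$ of the segment $[q,q']$. It therefore stays in $m+B_{R_{t-1}}$, and $x$ is constant along it. This proves (1), and $t=\tau+1$ gives (iii).

**Separation:** We show that some $v_t$ is zero. Suppose not, and take $t<t'$. The pixel $m'=m+v_{t'}$ is a marker at the start of round $t'$ and is within distance $1$ of $m$. In round $t$ it therefore had the same lattice, vector and label as $m$. We claim that
$$v_{t'}-v_t\notin\Lambda^t.\tag{2}$$
If the label was $\bot$, then $\Lambda^{t'}$ contains $\Lambda^t$ and $v_t$ but not $v_{t'}$, which gives (2). If the label was $(u,c,\epsilon)$, then
$$x_c(m+u+v_{t'})=x_c(m'+u)=\epsilon\ne x_c(m+u+v_t).$$
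Both points lie in $m+B_{R_t+1}$, so (2) follows from (1).

By (2), at the start of round $t$ the marker $m+v_t$ was incongruent to $m'$. But $m'$ chose $v_t$ in that round, and line 1 chooses a shortest admissible vector up to a factor of two. (Nonzero integer vectors have norm at least $2^{-\lambda}$.) Hence
$$\|v_{t'}-v_t\|>\|v_t\|/2.$$
The vectors $v_t$ in one shell $\theta/2<\|v\|\le\theta$ are consequently more than $\theta/4$ apart. Cutting the ball of radius $\theta$ into $8\times8$ equal cells shows that the shell contains at most $64$ of them. There are $\lambda+1$ shells, which contradicts the choice of $\tau$.

So in some round, all markers in $m+B_1$ are congruent to $m$. This remains true afterwards, since markers only disappear and lattices only grow. Together with the equality of nearby lattices, it proves (ii). ∎

### C. Simulating a parallel computer

A *torus* is a quotient $\mathbb Z^2/\Gamma$ with $\Gamma=\mathbb Zn_1g_1+\mathbb Zn_2g_2$, where $g_1,g_2$ is a basis of $\mathbb Z^2$ and $n_1,n_2\ge1$. It has $n=n_1n_2$ *sites*. Images on the torus are the same as $\Gamma$-periodic images.

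A *torus algorithm* has $\mu$ processors at each site, each with $\mathrm{poly}$ bits of memory. A processor knows its own index and the $g_i,n_i$, which are given with $\mathrm{poly}$ bits. The first $D$ processors of a site receive its input bits. The algorithm runs for $\mathrm{poly}$ rounds, each of one of three kinds:

- every processor applies a common circuit of size $\mathrm{poly}$ to its memory;
- every processor reads the memory of any one processor of its choice;
- every site makes a call on the joint memory of its processors.

Such an algorithm may use positions freely.

We call $x$ *aperiodic at $p$* if, for every nonzero $v\in B_1$, some $q\in p+B_1$ has $x(q)\ne x(q+v)$.

**Lemma 4.** *Let $f$ commute with translations, and let $f(x)(p)$ depend only on $x$ in $p+B_1$. Let $r=\rho+1$, with $\rho$ from Lemma 3. Every torus algorithm yields a light program, calling the same functions, with the following properties.*

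*(a) If the algorithm computes $f$ on all tori with at most $|B_{r+1}|$ sites, the program computes $f(x)$ for every image $x$.*

*(b) If the algorithm computes $f$ on the single torus with $g_i=e_i$ and $n_i=2\lfloor rs_i\rfloor+1$, the program is correct wherever $x$ is aperiodic.*

*Proof.* **Choosing a torus:** Let $\Lambda$ be generated by vectors in $B_1$. We choose a basis $g_1,g_2$ and integer intervals $I_1,I_2$ of sizes $n_1,n_2$. With $\Omega=\{ig_1+jg_2:i\in I_1,\ j\in I_2\}$, they will satisfy
$$\Lambda\subseteq\Gamma,\qquad B_r\subseteq\Omega+\Lambda,\qquad\Omega\subseteq B_{r+1}+\Lambda.\tag{3}$$

- In rank zero, take $g_i=e_i$ and $\Omega=B_r$.
- In rank two, use the Smith normal form to take $\Gamma=\Lambda$ and $I_i=\{0,\dots,n_i-1\}$. Every class meets $B_1$, because $\Lambda$ contains two independent vectors of $B_1$.
- In rank one, write $\Lambda=\mathbb Zn_1g_1$ with $g_1$ primitive, and complete $g_1$ to a basis. Let $I_1=\{0,\dots,n_1-1\}$ and $I_2=\{-J,\dots,J\}$, where $J$ is the largest $g_2$-coordinate of a point of $B_r$. For $|j|\le J$, the line $\mathbb Rg_1+jg_2$ meets the real ball of radius $r$. Since $\|n_1g_1\|\le1$, every class on this line meets $B_{r+1}$.

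The set $\Omega$ has one point in each class of $\Gamma$, so (3) gives $n\le|B_{r+1}|$. All these data are computed from $\Lambda$ by (P1).

**The ideal run:** We describe a program $\Pi$ for the task $m+\Lambda$, with an empty string. Assume for now that $x$ is $\Lambda$-periodic on the whole plane. The pixels of the class $m+\omega+\Lambda$ act as the site $\omega\in\Omega$. They have equal states at all times, because both the image and the records are $\Lambda$-periodic. All other pixels only relay data.

By (3), any difference of two points of $\Omega$ is congruent modulo $\Lambda$ to a vector of $B_{2r+2}$. So (P1) and (P2) let all sites read at a common displacement in the grid $I_1\times I_2$. Values read from outside the grid are ignored. Number the sites $0,\dots,n-1$, row by row. For any common $d$, two such displacements let every site $k$ read site $k+d$ when it exists.

Pad $n$ and $\mu$ to the next powers of two, and let site $k-n$ host each added site $k\ge n$. The processors now form a hypercube of dimension $O(\lambda)$. An exchange along one dimension is either internal to a site, or takes place between hosts whose numbers differ by an element of $\pm2^e+\{0,\pm n\}$. It therefore takes $O(1)$ displacements.

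On a hypercube of dimension $d$, an arbitrary concurrent read takes $O(d^2)$ such exchanges, together with comparisons and index arithmetic [26]. Thus $\Pi$ simulates the torus algorithm and is light. Let $A$ be its reach.

**Arbitrary images:** The number $A$ depends on $\rho$ but not on $R$. Apply Lemma 3 with $R=\rho+A+2$. By (ii), we may then apply Lemma 2 to $\Pi$.

Given a pixel $p$, take a marker $m\in p+B_\rho$, which exists by (i). By (iii), $x$ agrees on $m+B_R$ with an image $x'$ that is $\Lambda_m$-periodic everywhere. The ideal runs on $x$ and $x'$ give the same output at $p$.

The run on $x'$ executes the torus algorithm on the image defined by $\tilde x(\omega)=x'(m+\omega)$ for $\omega\in\Omega$. By (3), $\tilde x(u)=x(m+u)$ for all $u\in B_r$, and $p$ acts as the site of $p-m$. Its output is therefore
$$f(\tilde x)(p-m)=f(x)(p),$$
which proves (a).

For (b), note that $p+B_2\subseteq m+B_R$. If $x$ is aperiodic at $p$, then (iii) forces $\Lambda_m=\{0\}$, so the torus used at $p$ is the stated one. ∎

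## V. Computational Complexity

### A. Convolution on an arbitrary torus

Each torus samples the Fourier transform of the filter at different frequencies. Storing a separate transform for each torus would waste memory, so we use one table for all of them.

**Lemma 5.** *Let $\lambda\ge b+\log_2(2lD)$, and let $h$ be supported in $[-l,l]^2$, with integer entries of magnitude at most $2^b$. A torus algorithm with $\mu=D$ computes $h\star x$ in binary on all tori with $2^{O(\lambda)}$ sites. It makes one call, of the type in Lemma 1(c), with $a=2\log_2l+O(1)$.*

*Proof.* Write $\mathrm e(t)=\exp(2\pi it)$, and let $g_1^*,g_2^*$ be the dual basis. Site $(k_1,k_2)$ handles the frequency $\xi=k_1g_1^*/n_1+k_2g_2^*/n_2$. If $x(p)=\sum_\xi\hat x(\xi)\mathrm e(\xi\cdot p)$, then
$$(h\star x)(p)=\sum_\xi H(\xi)\hat x(\xi)\,\mathrm e(\xi\cdot p),\qquad H(\xi)=\sum_uh(u)\,\mathrm e(\xi\cdot u).$$
Bluestein's method [27] reduces a Fourier transform of any length $n_i$ to radix-two transforms of length less than $4n_i$. Hence the forward and inverse transforms take $O(\lambda)$ rounds, with one processor per site and channel.

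Let $N\in[8l,16l)$ be a power of two. Modulo $\mathbb Z^2$, write $\xi=(k+\eta)/N$ with $k\in\{0,\dots,N-1\}^2$ and $|\eta|_\infty\le1/2$. Then $|2\pi\eta\cdot u/N|<1$ on the support of $h$. Taylor's formula, with multi-indices $\alpha$, gives
$$H(\xi)=\sum_{|\alpha|<\lambda}\eta^\alpha H_{k,\alpha}+E,\qquad H_{k,\alpha}=\sum_uh(u)\,\mathrm e\Big(\frac{k\cdot u}{N}\Big)\frac{(2\pi iu/N)^\alpha}{\alpha!}.$$
The entries of $E$ have magnitude at most $2^{O(\lambda)}/\lambda!$, and those of $\hat x$ at most $1$. So dropping $E$ changes each output by less than $1/4$.

Each site computes the $O(\lambda^2)$ vectors $\eta^\alpha\hat x(\xi)$. In scaled two's complement arithmetic, the sum $\sum_\alpha H_{k,\alpha}\,\eta^\alpha\hat x(\xi)$ is an integer linear function of their bits. Its matrix depends only on $k$. This is the required call.

The whole computation is a linear circuit of depth $O(\lambda)$, with fan-in and coefficients at most $2^{O(\lambda)}$. Keeping $\lambda^3$ fractional bits of all coefficients and intermediate values causes an error of at most $2^{O(\lambda^2)-\lambda^3}<1/4$. Rounding to the nearest integer gives the exact result. ∎

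### B. The speed–memory law

Let $C^*(l,D,K)$ be the least $C$ such that every filter has a drop-in replacement of cost at most $C$, with at most $K$ bits per fern.

**Theorem 1.** *For all $l,D\ge1$ and $K\ge2$,*
$$C^*(l,D,K)=\widetilde\Theta\Big(D+\frac{D^2}{K}+\frac{l^2D^2}{2^K}\Big).\tag{4}$$
*The upper bound uses integer table entries with $\widetilde O(1)$ bits. The lower bound allows arbitrary real entries.*

*Proof.* **Lower bound:** Take the identity filter. On constant images it has $2^D$ different outputs. If the last layer has $M$ ferns, it produces at most $2^{MK}$ different vectors. So $M\ge\max(1,D/K)$, and the cost is at least $\max(D,D^2/K)$.

For the third term, consider the $l^2D$ *impulse images*, which have a single $1$, located in the window of pixel $0$. On these images, the $2^{l^2D^2}$ filters with entries in $\{0,1\}$ give distinct lists of outputs at pixel $0$. We count the lists that cascades of cost at most $C\le l^2D^2$ can produce, after thresholding at $1/2$.

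There are $(2lD)^{O(C)}$ choices of layer sizes, ferns, channels and offsets. Fix one. Each layer matters at no more than $l^2$ positions, so it makes at most $\nu=Cl^4D$ relevant comparisons on the impulse images.

Once the codewords of one layer are fixed, the comparisons of the next layer are signs of affine functions. The variables are the table entries of the former and the thresholds of the latter. The first layer and the thresholded outputs are treated in the same way. Now $\nu$ affine inequalities in $d$ variables have at most $(\nu+1)^d$ truth patterns. There are at most $(2^K+1)C$ parameters, and each appears in only one stage of this count. Hence
$$2^{l^2D^2}\le(2lD)^{O(2^KC)}.$$
This gives $C^*=\Omega\big(l^2D^2/(2^K\log(2lD))\big)$. The maximum of the three bounds is at least their average.

**Upper bound:** Take $\lambda=b+\log_2(2lD)+O(1)$ and $\mu=D$. By Lemmas 4(a) and 5, every filter supported in $B_1\cap[-l,l]^2$ is computed by a light program. Let the integer $A\le\mathrm{poly}$ bound the length and reach of these programs, for all $s_1,s_2$. These programs look beyond the support of their filter. To stay inside the window, we cut $h$ into pieces that shrink towards its boundary.

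For $0\le i<l$, put $d(i)=\min(i,\,l-1-i)$. Let $s(i)$ be the largest power of two, possibly fractional, not exceeding $(d(i)+1)/(4A^2)$. Partition $\{0,\dots,l-1\}$ from left to right into intervals $\{\gamma,\dots,\gamma+\lfloor s(\gamma)\rfloor\}$.

Such an interval has more than $(d(\gamma)+1)/(8A^2)$ points, and $d(i)+1\le2(d(\gamma)+1)$ on it. So it contributes at least $1/(16A^2)$ to the sum $\sum_i1/(d(i)+1)=O(\log2l)$. The number of intervals is therefore $\mathrm{poly}$.

For a product of two intervals with first corner $\gamma=(\gamma_1,\gamma_2)$, let $h_\gamma$ be the restriction of $h$ to it, translated by $-\gamma$. Then
$$(h\star x)(p)=\sum_\gamma(h_\gamma\star x)(p+\gamma).\tag{5}$$
With $s_i=s(\gamma_i)$, the filter $h_\gamma$ is supported in $B_1$. Pad its program to exactly $A$ Boolean steps, and precede it by a copying step, numbered $0$. Let $\alpha_{t,i}$ be the largest absolute offset of step $t$ in coordinate $i$. These integers sum to at most $As_i$, so
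$$\sum_t\alpha_{t,i}\le d(\gamma_i),\qquad\alpha_{t,i}\le\lfloor l/(4A)\rfloor,\qquad\alpha_{0,i}=0.$$

Put $\delta_t=2\lfloor l/(4A)\rfloor$ for $1\le t\le A$, and $\delta_0=l-1-\sum_{t\ge1}\delta_t\ge0$. Since
$$\sum_t\alpha_{t,i}\le\gamma_i\le\sum_t(\delta_t-\alpha_{t,i}),$$
there are integers $\beta_{t,i}\in[\alpha_{t,i},\,\delta_t-\alpha_{t,i}]$ with $\sum_t\beta_{t,i}=\gamma_i$. Add $(\beta_{t,1},\beta_{t,2})$ to every offset of step $t$. The offsets now lie in $\{0,\dots,\delta_t\}^2$. Because every instruction commutes with translations, the output at $p$ becomes $(h_\gamma\star x)(p+\gamma)$.

Run the programs of all the pieces side by side. Perform their $t$-th Boolean steps together, and their calls one after another. The resulting program has width $D\cdot\mathrm{poly}$ and length $\mathrm{poly}$. Lemma 1, with $2^a=O(l^2)$, turns it into a cascade of the cost in (4). One last layer with zero offsets forms the sum (5) from the binary digits, at cost $\widetilde O(D+D^2/K)$. ∎

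Taking $K=\lceil2\log_2(2l)\rceil$ gives cost $\widetilde O(D^2)$ and $\widetilde O(l^2D^2)$ table entries. A filter of any size thus costs about as much as a $1\times1$ convolution, and needs about as much memory as its own weights. The outputs are also available in binary, so ReLU and requantization can be appended by (P1). The theorem therefore applies layer by layer to quantized stride-one CNNs.

Depth is necessary for this gain. If all weights are nonzero, an output depends on $l^2D$ input bits. A single layer then needs $2MK\ge l^2D$, and costs at least $l^2D^2/(2K)$. A cascade with layer costs $C_1,\dots,C_L$ sees at most $\prod_t2C_t$ input bits. So depth $L$ forces cost at least $\frac12(l^2D)^{1/L}$, and every cascade costs at least $\log_2(l^2D)$. In particular, a logarithmic dependence on $l$ cannot be avoided.

### C. Nearly linear cost in the channels

The term $D^2/K$ arises because each fern in the last layer of a cascade votes for all the output channels. Graph networks can avoid it. We say *$s$-aperiodic* for aperiodicity with $s_1=s_2=s$.

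**Theorem 2.** *For every $\varepsilon>0$ there is an integer $k$ with the following property. Let $s$ be the least power of two with $s\ge lD^k$. Every filter $h$ has a graph network of cost $\widetilde O(D^{1+\varepsilon})$ and radius $\widetilde O(s)$, with $K=O(\log(2blD))$, that outputs $(h\star x)(p)$ wherever $x$ is $s$-aperiodic. The constants depend on $\varepsilon$.*

*Proof.* By a theorem of Lotti and Romani [28], there are integers $k\ge1$ and $q\ge2$ such that a $q\times q$ matrix and a $q\times q^k$ matrix over $\mathbb C$ can be multiplied by a bilinear algorithm with at most $q^{k+1+\varepsilon}$ products. By recursion, a fixed $D\times D$ matrix can be applied to $D^k$ vectors by a linear circuit of size $\widetilde O(D^{k+1+\varepsilon})$ and depth $O(\log2D)$.

Let $\lambda$ be a sufficiently large constant multiple of $b+\log_2(2lD)$, and consider the torus of Lemma 4(b). Cover it by $O(n/l^2)$ tiles of side $l$. There are at least $D^k$ tiles. Convolve each tile by Fourier transforms of side $O(l)$. At each of the $O(l^2)$ frequencies, all tiles use the same $D\times D$ matrix, so we apply it in batches of $D^k$.

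With fixed-point arithmetic as in Lemma 5, this gives an exact Boolean circuit of depth $\mathrm{poly}$ with at most $\mu n$ gates, where $\mu=D^{1+\varepsilon}\cdot\mathrm{poly}$.

Assign one gate to each processor. One call, addressed by the number of the site, returns the types and predecessors of its gates and the locations of its output bits. The processors update all gates as many times as the circuit is deep, and then read the outputs. This is a torus algorithm whose call has $\lceil\log_2n\rceil=O(\log(2blD))$ input bits.

Apply Lemma 4(b) and the graph bounds in Lemma 1(a),(b). Each output channel is formed from its digits by a separate one-channel layer. ∎

The cost is optimal up to a factor $\widetilde O(D^\varepsilon)$, since there are $D$ outputs. A uniformly random image fails to be $s$-aperiodic at a given pixel with probability at most $(2s+1)^22^{-(2s+1)^2}$. If one input channel marks the grid $(2s+1)\mathbb Z^2$, in the spirit of the spatial channels of [2], every image is $s$-aperiodic everywhere.

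## VI. Capacity and Expressiveness

### A. Separation from dot-product networks

A stride-one ReLU CNN is an acyclic graph of channels. Each channel applies ReLU or the identity to a nonempty weighted sum of earlier channels at fixed offsets, plus a bias. Its cost $C$ is the total number of terms in these sums. This covers grouped, depthwise, dilated and pruned convolutions, channel shuffles and skip connections.

**Theorem 3.** *Fix $r\ge1$. The following holds for all but a $2^{-l^2D^2/2}$ fraction of the filters with entries in $\{0,1\}$. Suppose a stride-one ReLU CNN of depth $L$ and radius at most $r$ computes $(h\star x)(0)$ on the impulse images, with error below $1/2$ in each channel. Then*
$$C^2\ge CL=\Omega\Big(\frac{l^2D^2}{\log(2rlD)}\Big).$$
*Likewise, if the parameters come from a fixed set of $2^\beta$ numbers, then $C=\Omega\big(l^2D^2/(\beta+\log(2rlD))\big)$.*

*Proof.* We have $L\le C$, and we may assume $C\le l^2D^2$. There are $(2rlD)^{O(C)}$ architectures, each with at most $2C$ parameters.

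Fix an architecture, and fix the signs of the pre-activations in the first $t-1$ layers on all the impulse images. Layer $t$ has at most $C(2r+1)^2l^2D$ relevant pre-activations. They are now polynomials of degree at most $t$ in the parameters. By Warren's theorem [29], $\nu$ polynomials of degree at most $L$ in $d$ variables have at most $(2\nu L)^{O(d)}$ sign patterns.

Multiplying over the layers and the thresholded outputs gives $(2rlD)^{O(CL)}$ output lists. With restricted parameters, direct counting gives $2^{2\beta C}(2rlD)^{O(C)}$ lists. Below the stated bounds, with small enough constants, the total is at most $2^{l^2D^2/2}$. Different filters require different lists. ∎

For $D=b=1$ and any radius polynomial in $l$, CNNs thus need $\widetilde\Omega(l)$ operations, and $\widetilde\Omega(l^2)$ if their depth or precision is polylogarithmic. Tables need $\mathrm{polylog}(l)$.

Impulse images are $s$-aperiodic at pixel $0$ for $s\ge l$, so the bound also applies to the task of Theorem 2. There, tables are faster by $\widetilde\Omega(l^2D^{1-\varepsilon})$ than CNNs of polynomial radius and polylogarithmic depth or precision. This is a polynomial gap even for $3\times3$ filters.

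### B. What table networks can compute

Let $f$ be any translation-equivariant map with an $l\times l$ window and $D$ binary input and output channels. Define its *periodic complexity* $\pi_K(f)$ as the least integer $c\ge D$ with the following property. On every torus, $f$ has a circuit of depth at most $c$ with at most $cn$ gates, where $n$ is the number of sites and a gate is any function of at most $K$ bits. These circuits need have no symmetry or locality, and may be unrelated on different tori.

**Theorem 4.**

*(a) If $c=\pi_K(f)$, then $f$ is computed on all images by a cascade of cost $(cK\log_22l)^{O(1)}$, with $K+O(\log(lcK))$ bits per fern.*

*(b) If a CT network of cost $C$, with $K$-bit ferns and $b$-bit integer table entries, computes $f$, then $\pi_K(f)\le(2bC)^{O(1)}$.*

*Proof.* (a) Take $\mu=c$ and $\lambda=c+K+\log_2(2l)+O(1)$, and let $s_1=s_2$ be the least power of two that is at least $l$. The tori in Lemma 4(a) have $(l\lambda)^{O(1)}$ sites. So the Hermite normal form of $\Gamma$, together with the canonical residue of a site and the index of a gate at that site, takes $O(\log(l\lambda))$ bits.

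Evaluate the circuit for $\Gamma$ as in Theorem 2, including $\Gamma$ in the address of the call. To update a gate, make a further call addressed by $\Gamma$, the gate and its input bits. Since $\mu\le\lambda$, a site can make these calls one after another. Lemma 4(a) gives a program of width and length $\mathrm{poly}$, and Lemma 1 compiles it.

(b) On a $\Gamma$-periodic image, all intermediate tensors are $\Gamma$-periodic. One copy of the network per site therefore suffices. The tensors hold integers with $O(b+\log C)$ bits, so the thresholds may be taken to be integers of the same size. Each bit of a table output is one gate. The additions and comparisons take $(2bC)^{O(1)}$ gates per site, and the same bound holds for the depth. ∎

Consequently, $f$ has a CT network with $\mathrm{polylog}(l)$ cost and precision and $O(\log l)$-bit ferns if and only if $\pi_K(f)\le\mathrm{polylog}(l)$ for some $K=O(\log l)$. Lemma 4(b) is what singles out periodic images: away from them, one efficient circuit on one square torus is enough.

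## VII. Summary and Future Work

We determined the cost of replacing a convolutional layer exactly by a deep table cascade, for every fern size and up to polylogarithmic factors. The high capacity of a fern does translate into speed on the functions that CNNs compute. A stride-one dot-product network applies every weight at every pixel. A table network can instead divide its parameters among the pixels, and Lemmas 3 and 4 show that it can arrange this division on any image.

Three questions remain. The first is the true power of the logarithm: for one channel, our lower bound is $\Omega(\log l)$ and our upper bound is a much larger power. The second is whether Theorem 2 holds on all images. On constant images this would give a subquadratic matrix-vector product with polynomial memory, a well-known data structure problem. The third is whether the soft training procedure of [1] can discover such a division of work, since our networks are constructed directly from the filter.
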